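\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Ss}{S_{\mathrm{S}}}
\newcommand{\Spn}{S_{\mathrm{P}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Converse Theorems for the Best Linear Approximation of Volterra and Block-Oriented Systems Subject to Process Noise and Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A plant is commonly accepted as linear when its best linear approximation (BLA) leaves no stochastic nonlinear distortion. Feedback and process noise can cancel distortion, so this inference needs a converse theorem. We prove such theorems in continuous and discrete time, for stationary loops with finite moments and bounded spectra. The plant input is a Gaussian reference with a causal spectral factor, plus an arbitrary nonlinear and noisy feedback signal with a positive delay. For finite degree Volterra plants, the weighted distortion and process noise powers have lower bounds that do not depend on the feedback. One of the two is positive unless the plant is linear with additive noise. In discrete time they become sharp Bode-type integrals. Such a plant is linear with additive noise if and only if the reference does not modulate the power of the BLA residual. A block-oriented plant with linearly independent input filters, one non-affine piecewise polynomial block, a delayed internal loop and additive process noise always shows distortion. For independent rational continuous-time filters followed by an almost everywhere continuous map of polynomial growth, the distortion can be cancelled if and only if the Hessian of the map has a spectral gap at the origin. For a static saturating discrete-time plant with a unit white reference, the least weighted distortion attainable with feedback-plus-noise power $B$ is $\exp(-(3/2+o(1))B)$.
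\end{abstract}

\begin{IEEEkeywords}
best linear approximation, linearity test, feedback, process noise, dither, Bode integral, Volterra series.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{B}{efore} a linear model is trusted, one wants experimental evidence that the plant is linear. The best linear approximation (BLA) is the standard source of such evidence, in open loop \cite{SDP} and in closed loop \cite{PS}. The response is split into a linear part, a stochastic nonlinear distortion and noise. The linear framework is accepted when the distortion is absent.

This decomposition was extended to plants with process noise in \cite{SPDS}, and to continuous-time loops with nonlinear noisy components by Pintelon, Schoukens and Lataire \cite{PSL}. The latter paper separates nonlinear input-output behavior (Type~I) from interactions between the input and the process noise (Type~II). It observes that noise can mask both, and proposes experiments at several power levels to reveal them.

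These works describe the distortion that a given system produces. The user needs the opposite implication, from vanishing distortion to a linear plant, and \cite{PSL} offers it only as a likely conclusion. It can fail even with infinite data. Suitable noise makes a uniform quantizer exactly linear in the mean \cite{Schuchman}, and Section~\ref{sec:exfb} gives a plant that feedback hides although no additive dither can.

This paper studies when the implication holds. The loop is stationary, with finite moments and bounded spectra. The reference is Gaussian, has a causal spectral factor, and enters the plant input additively. The feedback has a positive delay, however small, and is otherwise arbitrary. In this setting the contributions are:
\begin{itemize}
\item Lower bounds for finite degree Volterra plants that no feedback can break (Theorem~\ref{thm:floor}), with sharp Bode-type integrals in discrete time (Theorem~\ref{thm:bode}).
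\item A necessary and sufficient linearity criterion for these plants. It uses one power level and responds to both types of nonlinearity (Theorem~\ref{thm:floor}).
\item A proof that feedback and additive process noise never cancel the distortion of a non-affine piecewise polynomial block, such as a relay, a saturation or a ReLU network. The filters that feed the block must be linearly independent, and any internal loop must be delayed (Theorem~\ref{thm:pp}).
\item An exact description of the static maps that can be hidden behind independent rational continuous-time filters, among almost everywhere continuous maps of polynomial growth (Theorem~\ref{thm:gap}).
\item The exact exponential rate at which a static saturating plant can be masked, in discrete time with a white reference (Theorem~\ref{thm:price}).
\item Examples showing that a noisy nonlinear actuator can hide a cubic plant, and that correlated measurement noise can make the presence of Type~II undecidable.
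\end{itemize}

Several ingredients have known origins. Correlation with Hermite polynomials is Wiener's open loop method, developed further in \cite{LS}. That feedback cannot alter what happens within its own delay is the basis of minimum variance benchmarks \cite{Harris,HY}. Noise variance as an indicator of process noise was used in \cite{ZSS}, for Wiener--Hammerstein systems with nonstationary inputs. The nonlinear Bode integrals of \cite{ZI,MD} concern a complete loop signal, whereas ours concern the distortion and the process noise separately.

In statistical language the question is one of completeness \cite{NP}. For a shift by independent noise, completeness is governed by the zeros of a characteristic function; see \cite{Mattner}. The last step in the proof of Theorem~\ref{thm:gap} is that classical argument. Under feedback the shift depends on the past of the reference, and nonlinear closed loop methods such as \cite[Assumption~14]{KHO} assume the corresponding rank condition. Our main tool for this case is a descent from the newest part of the input to the oldest.

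Sections~\ref{sec:sig} and~\ref{sec:sys} specify the signals and the systems. Section~\ref{sec:bla} states the theorems, Section~\ref{sec:ex} explores their limits, and Section~\ref{sec:con} concludes. The main proofs are in the appendices.

\section{Class of Excitation Signals}
\label{sec:sig}
Time runs through $\R$ or $\mathbb{Z}$. In discrete time, intervals contain only their integer points, time integrals are sums, and $\omega\in[-\pi,\pi]$. A \emph{stable filter} is a finite signed measure on $[0,\infty)$, so direct terms and pure delays are allowed. Its frequency response is written with the corresponding capital letter. A signal with spectral density $S$ has variance $\frac1{2\pi}\int S\,d\omega$.

\begin{definition}[Regular Gaussian Reference]
\label{def:ref}
The reference is $r=a*e$, where $e$ is unit white Gaussian noise and $a\in L^1\cap L^2$ is nonzero, causal and minimum phase (outer). Its spectral density is $S_r$.
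\end{definition}

A minimum phase filter has no delay, so $0$ lies in the support of $a$. In discrete time
\begin{equation}
\sigma^2:=a(0)^2=\exp\Bigl(\frac1{2\pi}\int_{-\pi}^{\pi}\ln S_r\,d\omega\Bigr)>0 .
\label{eq:sigma}
\end{equation}
Band-limited references are excluded; Section~\ref{sec:exact} shows why. We make no claim about multisines with a finite period.

\begin{property}[Causal Convolutions]
\label{prop:conv}
\leavevmode
\begin{enumerate}
\item[(i)] If $\lambda$ is a locally finite signed measure on $[0,\infty)$ and $a*\lambda=0$ almost everywhere (a.e.) on $[0,\eta)$, then $\lambda=0$ on $[0,\eta)$.
\item[(ii)] The frequency response of a nonzero stable filter, or of a nonzero causal $L^2$ function, is nonzero a.e.
\end{enumerate}
\end{property}

Part (i) is Titchmarsh's convolution theorem \cite[Theorem~4.3.3]{Hormander}, and is elementary in discrete time. Part (ii) is the boundary uniqueness theorem for Hardy spaces \cite[Chapter~II]{Garnett}. By (ii), the entire paths of $r$ and $e$ determine each other. We write $\check z(t)=\E\{z(t)|r\}$ for the expectation given that path.

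We also use that the shift $e\to e+\varphi$, with $\varphi\in L^2$, preserves almost sure (a.s.) identities. This is the Cameron--Martin theorem \cite[Chapter~14]{Janson}.

\section{Class of Nonlinear Systems}
\label{sec:sys}
\subsection{Feedback Loop}
The process noise sources of the plant and of the feedback path are jointly stationary and independent of $e$. They may be colored, non-Gaussian and mutually dependent. Let $\cW$ be the $\sigma$-field of their entire paths, $\cE_t$ that of $e$ up to time $t$, and $\cF_t=\cE_t\vee\cW$. A signal $z$ is \emph{causal} if $z(t)$ is $\cF_t$-measurable. Measurement noise is added in Section~\ref{sec:meas}.

\begin{assumption}[Delayed Feedback]
\label{as:loop}
The plant input is
\begin{equation}
u(t)=r(t)+m(t),
\end{equation}
where $m(t)$ is $\cF_{t-\delta}$-measurable for some $\delta>0$. In discrete time $\delta=1$.
\end{assumption}

Thus $m$ may be any function of the delayed output, input and reference, and it may even know the future of the noise. It contains the set-point. A stable minimum phase linear actuator with additive noise can be absorbed in $r$ and $m$.

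\begin{assumption}[Steady State]
\label{as:ss}
All signals are causal, measurable, time-invariant functions of $e$ and the noise sources, and are continuous in mean square. The input $u$ has finite moments of all orders. The input $u$ and the output $y$ have bounded spectral densities.
\end{assumption}

A loop is \emph{admissible} if Definition~\ref{def:ref} and Assumptions~\ref{as:loop} and~\ref{as:ss} hold.

\subsection{Volterra Plants}
\begin{definition}[Class $\mathbb{S}_{\mathrm V}$]
\label{def:V}
The plant is
\begin{equation}
y(t)=v(t)+\sum_{k=1}^K\int_{[0,\infty)^k}h_k(t;d\tau)\prod_{i=1}^k u(t-\tau_i).
\label{eq:V}
\end{equation}
The noise $v$ and the symmetric kernels $h_k$ are time-invariant functions of the noise sources. The kernels have the form $h_k(t;d\tau)=c_k(t,\tau)\nu_k(d\tau)$, where $\nu_k$ is a deterministic finite measure, $c_k$ is jointly measurable, and $\sup_\tau\E|c_k(t,\tau)|^l<\infty$ for all $l$. The plant is \emph{linear} if $h_1$ is deterministic and $h_k=0$ a.s.\ for $k\ge2$.
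\end{definition}

The memory may be infinite. The class contains every finite degree Volterra series with integrable kernels in $u$ and a stationary Gaussian process noise, which is the building block of \cite{PSL}. Random kernels represent Type~II interactions. Note that ``linear'' means linear with additive noise.

\subsection{Block-Oriented Plants}
\begin{definition}[Class $\mathbb{S}_{\mathrm B}$]
\label{def:B}
The plant is
\begin{subequations}
\label{eq:B}
\begin{align}
x&=g*(u+g_2*z)+w,\qquad z=f(x),\\
y&=g_0*u+g_1*z+v .
\end{align}
\end{subequations}
Here $g$ is a column of $n$ linearly independent stable filters, and $g_0$, $g_1\ne0$, $g_2$ are stable filters. The map $f:\R^n\to\R$ is Borel, polynomially bounded and continuous a.e. The noises $v$ and $w$ are $\cW$-measurable. The signals $w$ and $z$ have all moments, and $z$ has a bounded spectral density. The internal loop is \emph{delayed} if $g_2=0$ on $[0,\delta)$; this includes $g_2=0$.
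\end{definition}

The class contains Wiener, Hammerstein and Wiener--Hammerstein structures and nonlinear finite impulse response models. Through $g_2$ it also contains nonlinear feedback structures and autoregressions with an additive input.

\section{Best Linear Approximation}
\label{sec:bla}
\subsection{Definition and Basic Properties}
Let $p*e$ and $q*e$ be the orthogonal projections of $u$ and $y$ on the linear functionals of $e$. Both $p$ and $q$ are causal $L^2$ functions. Since $m(t)$ is independent of $e$ after time $t-\delta$,
\begin{equation}
p=a\quad\text{on }[0,\delta).
\label{eq:pa}
\end{equation}
Hence $P\neq0$ a.e., and the quantities of \cite{PSL} are well defined.

\begin{definition}[BLA, Distortion and Process Noise]
The BLA from reference to input is $G_{RU}=P/A$, and the BLA of the plant is $G_{\mathrm{BLA}}=Q/P$. Let $J=[1\;\;{-G_{\mathrm{BLA}}}]$. The distortion spectrum is $\Ss=JS_1J^H$ and the process noise spectrum is $\Spn=JS_2J^H$, where $S_1$ and $S_2$ are the spectral density matrices of $[\check y\;\;\check u]^T$ and $[y-\check y\;\;u-\check u]^T$.
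\end{definition}

The plant BLA need not be stable. We therefore clear its denominator and work with the \emph{residual}
\begin{equation}
\eps=\eps_y=p*(y-\E y)-q*(u-\E u).
\label{eq:eps}
\end{equation}
The convolutions converge in mean square because the spectra are bounded. For another signal $z$, we define $\eps_z$ in the same way, with the kernel $q_z$ of $z$ in place of $q$. Its conditional mean $\check\eps_z$ makes sense as soon as $\check z$ has a bounded spectrum.

\begin{property}[Residual]
\label{prop:res}
\leavevmode
\begin{enumerate}
\item[(i)] The residual is uncorrelated with $e$. The spectra of $\check\eps$ and $\eps-\check\eps$ are $|G_{RU}|^2S_r\Ss$ and $|G_{RU}|^2S_r\Spn$. In particular, $\Ss=0$ a.e.\ if and only if $\check\eps=0$.
\item[(ii)] Let $k_0,k_1$ be finite signed measures, causal or not. If $y=k_0*u+k_1*z$, then $\eps_y=k_1*\eps_z$. If $\check y=k_0*\check u+k_1*\check z+\text{constant}$, then $\check\eps_y=k_1*\check\eps_z$.
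\end{enumerate}
\end{property}
\begin{proof}
For (i), use $PQ-QP=0$, $[P\;\;{-Q}]=PJ$ and $|P|^2=|G_{RU}|^2S_r$. For (ii), insert $Q=K_0P+K_1Q_z$ in \eqref{eq:eps}.
\end{proof}

\subsection{Lower Bounds That No Feedback Can Break}
A multi-index is a finitely supported sequence $\alpha=(\alpha_0,\alpha_1,\ldots)$ of nonnegative integers. We write $|\alpha|=\sum\alpha_i$ and $\alpha!=\prod\alpha_i!$. Multi-indices are ordered lexicographically, starting with $\alpha_0$. Every nonempty set of multi-indices with $|\alpha|\le K$ has a largest element, found by maximizing $\alpha_0$, then $\alpha_1$, and so on.

\begin{theorem}[Converse Theorem for Volterra Plants]
\label{thm:floor}
Consider a plant in $\mathbb{S}_{\mathrm V}$ that is not linear. There are a multi-index $\alpha$ with $1\le|\alpha|\le K$ and a random variable $C$ with $0<\E C^2<\infty$, both determined by the kernels, $a$ and $\delta$ alone, such that in every admissible loop
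\begin{subequations}
\begin{align}
\frac1{2\pi}\int|G_{RU}|^2S_r\Ss\,d\omega&\ge\alpha!\,(\E C)^2,\label{eq:f1}\\
\frac1{2\pi}\int|G_{RU}|^2S_r\Spn\,d\omega&\ge\alpha!\,\var(C),\label{eq:f2}\\
\var\bigl(\E\{\eps^2(t)|r\}\bigr)&\ge(2\alpha)!\,(\E C^2)^2 .\label{eq:f3}
\end{align}
\end{subequations}
If the kernels are deterministic, so is $C$. Consequently, in any one admissible loop:
\begin{enumerate}
\item a plant in $\mathbb{S}_{\mathrm V}$ is linear if and only if $\E\{\eps^2(t)|r\}$ is a.s.\ constant;
\item a plant in $\mathbb{S}_{\mathrm V}$ with deterministic kernels is linear if and only if $\Ss=0$ a.e.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:floor}.\end{proof}

In discrete time the bounds are explicit and have a stronger, logarithmic form. Remove the mean linear part $(\E h_1)*u$ from \eqref{eq:V}, and expand the rest in monomials $\prod_iu(t-i)^{\beta_i}$ with $|\beta|\ge1$. Let $\alpha$ be the largest $\beta$ whose coefficient is not a.s.\ zero, and call that coefficient $c$.

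\begin{theorem}[Bode Integrals for Distortion and Process Noise]
\label{thm:bode}
For a discrete-time plant in $\mathbb{S}_{\mathrm V}$ that is not linear, every admissible loop satisfies
\begin{subequations}
\label{eq:bode}
\begin{align}
\frac1{2\pi}\int_{-\pi}^\pi\ln(|G_{RU}|^2\Ss)\,d\omega&\ge\ln\bigl(\alpha!\,\sigma^{2|\alpha|}(\E c)^2\bigr),\\
\frac1{2\pi}\int_{-\pi}^\pi\ln(|G_{RU}|^2\Spn)\,d\omega&\ge\ln\bigl(\alpha!\,\sigma^{2|\alpha|}\var(c)\bigr),
\end{align}
\end{subequations}
with $\ln0=-\infty$. For every possible $\alpha$, $c$ and $\sigma$, some plant and loop give equality in both.
\end{theorem}
\begin{proof}See Appendix~\ref{app:floor}.\end{proof}

When $\E c\ne0$, feedback can therefore move the weighted distortion between frequency bands, but cannot push its geometric mean below a level set by the plant and the reference. In Theorems~\ref{thm:floor} and~\ref{thm:bode} it suffices that $u$ has one finite moment of order larger than $2K$.

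\subsection{Hard Nonlinearities}
A map $f$ is \emph{piecewise polynomial} if finitely many hyperplanes cut $\R^n$ into open cells on each of which $f$ is a polynomial. It may be discontinuous. Saturations, dead zones, relays, quantizers with finitely many levels, and ReLU networks of any depth are examples.

\begin{theorem}[Converse Theorem for Piecewise Polynomial Plants]
\label{thm:pp}
Consider a plant in $\mathbb{S}_{\mathrm B}$ with a delayed internal loop and a piecewise polynomial $f$. In every admissible loop, $\Ss=0$ a.e.\ if and only if $f$ is affine a.e.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pp}.\end{proof}

\subsection{Nonlinearities That Can Be Hidden}
We say that $f$ has a \emph{spectral gap} if the Fourier transforms of all its second derivatives vanish near the origin. Derivatives and transforms are taken in the amplitude variable $x$, in the sense of tempered distributions. The sine and the infinite uniform quantizer have a spectral gap. A bounded, monotone, nonconstant function of one variable has none, because the transform of its derivative is continuous and nonzero at the origin.

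\begin{theorem}[Exact Masking Criterion]
\label{thm:gap}
Consider a plant in $\mathbb{S}_{\mathrm B}$ for which the components of $g$ are linearly independent on $[0,\eta)$ for every $\eta>0$.
\begin{enumerate}
\item Suppose that the internal loop is delayed, or that $f$ is bounded and $g*g_2$ has no mass at lag zero. If $\Ss=0$ a.e.\ for some process noise and some admissible loop, then $f$ has a spectral gap.
\item If $g_2=0$ and $f$ has a spectral gap, then there is a process noise $w$ for which the loop with $m=0$ and $v=0$ is admissible and has $\Ss=0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

By analyticity, the condition on $g$ holds for all linearly independent rational filters in continuous time. For such filter banks without an internal loop, Theorem~\ref{thm:gap} is an equivalence, and feedback hides nothing that dither alone cannot hide. In discrete time the condition means $n=1$ and $g(0)\ne0$.

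The distortion of a saturation is never zero, but it can be made small. The next theorem gives the cost.

\begin{theorem}[Cost of Masking]
\label{thm:price}
In discrete time, let $r=e$ and $y=f(u+w)$. Let $f:\R\to\R$ be bounded, Borel and continuous a.e., with $f=f_-$ on $(-\infty,-R]$ and $f=f_+$ on $[R,\infty)$, for constants $f_-\ne f_+$ and $R>0$. Let $D(B)$ be the infimum of $\frac1{2\pi}\int|G_{RU}|^2\Ss\,d\omega$ over all process noises and admissible loops with $\E(m(t)+w(t))^2\le B$. Then
\begin{equation}
\lim_{B\to\infty}\frac{\ln D(B)}{B}=-\frac32 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

Asymptotically, each unit of power buys about $6.5$~dB of masking, whatever the shape of $f$. Uniform dither attains this rate.

\subsection{Measurement Noise and Detection}
\label{sec:meas}
Let the measured input and output contain stationary, possibly mutually correlated noises that are independent of $e$ and $\cW$, as in \cite{PSL}, and have bounded spectra. They leave $p$ and $q$ unchanged, and add an independent zero mean term to $\eps$. So $\Ss$ is unchanged, the noise spectrum can only increase, and $\E\{\eps^2(t)|r\}$ changes by a constant. All five theorems therefore hold for the measured signals.

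Both criteria of Theorem~\ref{thm:floor} are observable at one power level. Apply the same reference twice, with independent noise realizations, and let $\eps'$ and $\eps''$ be the residuals. They are independent given $r$. Hence the left side of \eqref{eq:f1} is the covariance of $\eps'(t)$ and $\eps''(t)$, and the left side of \eqref{eq:f3} is the covariance of their squares.

\section{Examples}
\label{sec:ex}
All examples are in discrete time, with $r=e$ unless stated otherwise.

\subsection{A Type II Plant}
The simulation example of \cite{PSL} uses $y(t)=u(t-1)+w^2(t)u(t-2)$, with $w$ white Gaussian of variance $\sigma_w^2$. Its distortion vanishes, and a second power level is suggested there to reveal the interaction. Here $|\alpha|=1$ and $C=c=w^2-\sigma_w^2$. In every admissible loop the geometric mean of $|G_{RU}|^2\Spn$ is at least $2\sigma_w^4$, and \eqref{eq:f3} gives $\var(\E\{\eps^2|r\})\ge8\sigma_w^8$. One power level is enough.

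\subsection{Everything but the Leading Term Can Disappear}
Let $y(t)=c\,u^2(t)+u(t-1)u(t-2)$ with $c>0$. In open loop the distortion has variance $2c^2+1$. With independent random signs $\chi(t)$, take
\[
m(t)=\chi(t)\sqrt{(L-r(t-1)r(t-2))_+/c}\,.
\]
Then $\check u=r$ and $\check y(t)=c\,r^2(t)+\max\{L,r(t-1)r(t-2)\}$. As $L\to\infty$, the variance of the distortion tends to $2c^2$, which is the bound \eqref{eq:f1}. So no feedback-independent bound proportional to the open loop distortion exists.

\subsection{Feedback Can Hide More Than Dither}
\label{sec:exfb}
Let $y(t)=f(u(t),u(t-1))$ with $f(x_0,x_1)=x_0+x_0^2+x_0^3\cos x_1$. Because of the term $x_0^2$, the map has no spectral gap. By the Fourier argument of Appendix~\ref{app:gap}, no independent noise with finite moments added to $(x_0,x_1)$ makes it affine in the mean. Now take
\[
m(t)=\theta(t)-\tfrac23\cos u(t-1),
\]
with $\theta(t)$ independent and uniform on $[-\pi,\pi]$. The recursion for $u$ is a contraction, and the loop is admissible.

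Given $r$, the angle $u(t-1)$ is uniform modulo $2\pi$ and independent of $\theta(t)$. With $\kappa=\cos u(t-1)$, the conditional moments are $\E m=\E\kappa=\E m^2\kappa=0$ and $\E m\kappa=-1/3$. Hence $\check u=r$ and $\check y=r+\text{constant}$, so $\Ss=0$. Thus the condition on $g$ cannot be dropped from Theorem~\ref{thm:gap}, and Theorem~\ref{thm:pp} does not follow from the dither argument.

\subsection{Noisy Actuators and Band-Limited References}
\label{sec:exact}
Let $y=u+u^3$, and let the actuator be $u(t)=\chi(t)r(t)$ with $\chi=b+w^2$ and $w$ unit white Gaussian. The moment $\E\chi^3=b^3+3b^2+9b+15$ has a zero in $(-3,-2)$. For that $b$ we have $\check y=\check u=(b+1)r$, so the distortion vanishes for every reference.

A band-limited Gaussian reference is a function of its own past. With such a reference, a delayed feedback can imitate this actuator by taking $m=(\chi-1)r$. So neither the additive form of Assumption~\ref{as:loop} nor the regularity in Definition~\ref{def:ref} can simply be removed.

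\subsection{Type II Can Be Undecidable}
Let $u=r-ky$ with $0<|k|<1$, let $\operatorname{sat}$ be the unit saturation, and let $\zeta$ be white Gaussian noise. Compare two setups.
\begin{itemize}
\item The plant is $y(t)=\operatorname{sat}(u(t-1))$, without process noise. The measurement noises are $n_y=\zeta$ and $n_u=-k\zeta$.
\item The plant is $y(t)=\operatorname{sat}(u(t-1)+k\zeta(t-1))+\zeta(t)$, and there is no measurement noise.
\end{itemize}
Substitution shows that the measured signals of the first setup solve the loop equations of the second, for every reference. Only the second plant has a Type~II interaction. Correlated measurement noise is allowed in \cite{PSL}. Under that assumption, any procedure that only varies the reference, including the one in \cite[Table~I]{PSL}, gives the same verdict for both plants.

\section{Conclusion}
\label{sec:con}
In admissible loops, three kinds of nonlinearity behave differently. A nonlinear finite degree Volterra plant leaves a trace that is bounded below for all feedback laws. A non-affine piecewise polynomial block, under the conditions of Theorem~\ref{thm:pp}, always leaves some distortion, although for a static saturation it can be exponentially small in the noise power. Behind a rational continuous-time filter bank without an internal loop, exactly the maps with a spectral gap can be hidden completely.

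These results concern exact spectra under Gaussian excitation. Versions for finite records and finite multisines remain open, as does an exact masking criterion for discrete-time maps of several variables.

\appendices
\section{Proof of Theorems \ref{thm:floor} and \ref{thm:bode}}
\label{app:floor}
Throughout the appendices, $I_i=(-(i+1)\delta,-i\delta]$ for $i\ge0$.

\subsection{A Feedback-Invariant Correlation}
A \emph{polynomial} is a finite sum of integrals of $u(t_1)\cdots u(t_k)$ over $(-\infty,0]^k$ against symmetric $\cW$-measurable kernels. A point $(t_1,\ldots,t_k)$ has \emph{multi-degree} $\beta$ if $\beta_i$ of its coordinates lie in $I_i$, for each $i$. For a polynomial $\Phi$, let $\Phi_\beta$ be the part coming from points of multi-degree $\beta$. Let $\Phi_\beta(b)$ be its value when $u$ is replaced by a bounded signal $b$.

The polynomials below have degree at most $2K$. Their kernels are built from the $h_k$ and deterministic finite measures by sums, products and integration. Suppose that $u$ has a moment of order larger than $2K$. By the inequalities of H\"older and Minkowski, these polynomials then have a moment of order larger than one, and larger than two if their degree is at most $K$.

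Fix a multi-index $\alpha$. For each $i$ with $\alpha_i>0$, choose a unit vector $\varphi_i\in L^2(I_i)$. Put $\gamma_i=\int\varphi_ie$, and let $b$ equal $a*\varphi_i$ on $I_i$. With $H_l$ the monic Hermite polynomials, define $T_\alpha=\prod_iH_{\alpha_i}(\gamma_i)$. The $\gamma_i$ are independent standard normal variables, so $\E T_\alpha^2=\alpha!$.

\begin{lemma}[Leading Correlation]
\label{lem:inv}
If the kernels of $\Phi$ vanish a.s.\ at all multi-degrees larger than $\alpha$, then
\begin{equation}
\E\{\Phi\,T_\alpha|\cW\}=\alpha!\,\Phi_\alpha(b).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\alpha_0>0$. On $I_0$ write $u=\gamma_0b+u'$. The Gaussian signal $r-\gamma_0b$ is orthogonal to $\gamma_0$ there, and $m$ is $\cF_{-\delta}$-measurable there. So $\gamma_0$ is independent of $u'$ and $\cF_{-\delta}$ jointly.

Consequently $\Phi$ is a polynomial in $\gamma_0$ of degree at most $\alpha_0$, with coefficients independent of $\gamma_0$. The coefficient of $\gamma_0^{\alpha_0}$ is obtained by keeping the terms with $\beta_0=\alpha_0$ and replacing $u$ by $b$ on $I_0$. Call it $\Phi'$. Since $\E\{\gamma_0^lH_{\alpha_0}(\gamma_0)\}$ is zero for $l<\alpha_0$ and equals $\alpha_0!$ for $l=\alpha_0$,
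\[
\E\{\Phi T_\alpha|\cW\}=\alpha_0!\,\E\Bigl\{\Phi'\prod_{i\ge1}H_{\alpha_i}(\gamma_i)\Big|\cW\Bigr\}.
\]
If $\alpha_0=0$, this holds with $\Phi'=\Phi$.

In both cases $\Phi'$ involves $u$ only up to time $-\delta$, and its terms satisfy $(\beta_1,\beta_2,\ldots)\le(\alpha_1,\alpha_2,\ldots)$. Repeat the argument on $I_1,I_2,\ldots$. After the last nonzero $\alpha_i$, only $\Phi_\alpha(b)$ remains.
\end{proof}

\subsection{Construction of $\alpha$ and $C$}
Remove $(\E h_1)*u$ from the plant. As the plant is not linear, the remaining kernels are not all a.s.\ zero. Let $\tau_0$ be the largest lag such that they are a.s.\ carried by the sets $[\tau_0,\infty)^k$, and advance the output by $\tau_0$. The result is still causal. By Property~\ref{prop:res}(ii), these operations only shift $\eps$ in time. So we may assume that $\E h_1=0$ and $\tau_0=0$.

Define the polynomial
\[
\Psi=\int_{[0,\delta)}a(s)\,\bigl(y(-s)-v(-s)\bigr)\,ds .
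\]
Its kernels do not depend on the feedback. We claim that, with positive probability, one of them is nonzero on $\{\max_it_i>-\delta\}$. In discrete time this follows from $a(0)\ne0$ and $\tau_0=0$.

In continuous time, suppose that the claim fails. Let $\mu_s$ be the degree $k$ kernel of $y(s)$, viewed as a measure in the absolute times $t_i\le s$. Let $Z$ be a Borel subset of $\{\max_it_i>0\}$. Then $\mu_s(Z)=0$ for $s\le0$. By stationarity, for each $t\in(0,\delta)$,
\[
\int_0^ta(t-s)\mu_s(Z)\,ds=0\quad\text{a.s.}
\]
Fubini's theorem and Property~\ref{prop:conv}(i) give $\mu_s(Z)=0$ a.s., for a.e.\ $s\in(0,\delta)$. Apply this to every $k$ and to a countable algebra of sets $Z$ that generates the Borel sets. For some $s>0$, all kernels are then a.s.\ carried by lags of at least $s$. This contradicts $\tau_0=0$ and proves the claim.

Let $\alpha$ be the largest multi-degree at which a kernel of $\Psi$ is nonzero with positive probability. By the claim, $\alpha_0\ge1$. Put $C=\Psi_\alpha(b)$. It is $\cW$-measurable, has all moments, and is deterministic if the kernels are.

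The $\varphi_i$ can be chosen so that $\E C^2>0$. In discrete time, $\varphi_i=1$ gives
\begin{equation}
C=a(0)^{|\alpha|+1}c .
\label{eq:Cc}
\end{equation}
In continuous time, suppose that $C=0$ a.s.\ for every choice. By separability and continuity, this holds a.s.\ for all choices at once. By polarization, the kernel on $\prod_iI_i^{\alpha_i}$ then annihilates every product of functions $a*\varphi$, one in each variable, with $\varphi\in L^2(I_i)$ for a variable in $I_i$.

These functions are dense in $C_0(I_i)$. Indeed, a finite measure $\lambda$ on $I_i$ that annihilates them satisfies $\int a(t-s)\lambda(dt)=0$ for a.e.\ $s\in I_i$. After time reversal, Property~\ref{prop:conv}(i) gives $\lambda=0$. So the products span a dense subspace of $C_0(\prod_iI_i^{\alpha_i})$, and the kernel vanishes a.s. This contradicts the choice of $\alpha$.

\subsection{The Bounds}
By \eqref{eq:pa} and \eqref{eq:eps}, $\eps(0)=\Phi+\rho$, where $\rho\in L^2(\cF_{-\delta})$ and
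\[
\Phi=\Psi-\int_{[0,\delta)}q(s)u(-s)\,ds .
\]
The last integral has multi-degree $(1,0,\ldots)\le\alpha$, so Lemma~\ref{lem:inv} applies to $\Phi$. Since $\alpha_0\ge1$, we have $\E\{T_\alpha|\cF_{-\delta}\}=0$. Therefore
\begin{equation}
\E\{\eps(0)T_\alpha|\cW\}=\alpha!\,\Phi_\alpha(b).
\label{eq:key}
\end{equation}

If $|\alpha|\ge2$, then $\Phi_\alpha(b)=C$. If $|\alpha|=1$, then $\Phi_\alpha(b)-C$ is deterministic. In that case $\E C=0$ because $\E h_1=0$, and $\E\Phi_\alpha(b)=0$ by \eqref{eq:key} and Property~\ref{prop:res}(i). So again $\Phi_\alpha(b)=C$.

The variable $T_\alpha$ is a function of $e$, and $C$ is independent of $e$. Hence \eqref{eq:key} gives
\begin{subequations}
\label{eq:corr}
\begin{align}
\E\{\check\eps(0)T_\alpha\}&=\alpha!\,\E C,\\
\E\{(\eps(0)-\check\eps(0))\,T_\alpha(C-\E C)\}&=\alpha!\var(C).
\end{align}
\end{subequations}
The Cauchy--Schwarz inequality and Property~\ref{prop:res}(i) yield \eqref{eq:f1} and \eqref{eq:f2}.

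For \eqref{eq:f3} we may assume that $V=\E\{\eps^2(0)|r\}$ has finite variance. Then $\eps^2(0)T_{2\alpha}$ is integrable, and we may integrate over $\gamma_0$ first. This removes $2\Phi\rho+\rho^2$, whose degree in $\gamma_0$ is at most $\alpha_0<2\alpha_0$. All multi-degrees of $\Phi^2$ are at most $2\alpha$, and $(\Phi^2)_{2\alpha}=\Phi_\alpha^2$. By Lemma~\ref{lem:inv},
\[
\E\{VT_{2\alpha}\}=(2\alpha)!\,\E C^2 .
\]
As $T_{2\alpha}$ has mean zero and variance $(2\alpha)!$, the bound \eqref{eq:f3} follows.

If the plant is linear, Property~\ref{prop:res}(ii) gives $\eps=p*(v-\E v)$, which is independent of $r$. Then $V$ is constant and $\Ss=0$. Together with \eqref{eq:f1} and \eqref{eq:f3}, this proves the two equivalences of Theorem~\ref{thm:floor}.

\subsection{The Logarithmic Integrals}
In discrete time, the normalization above only removes the leading zeros of the multi-index in Theorem~\ref{thm:bode}. Both test variables in \eqref{eq:corr} are orthogonal to $L^2(\cF_{-1})$. So \eqref{eq:corr} remains true when a linear combination of past values is subtracted from $\check\eps(0)$ or from $\eps(0)-\check\eps(0)$. The right sides of \eqref{eq:f1} and \eqref{eq:f2} are therefore lower bounds on the one-step linear prediction error variances of these two signals.

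By the Kolmogorov--Szeg\H{o} formula \cite[Theorem~5.8.1]{BD}, that variance is $\exp(\frac1{2\pi}\int\ln S\,d\omega)$ for a signal with spectral density $S$. Property~\ref{prop:res}(i), \eqref{eq:sigma} and \eqref{eq:Cc} now give \eqref{eq:bode}.

For equality, take $r=\sigma e$, $m=0$ and
\[
y(t)=c(t)\,\sigma^{|\alpha|}\prod_iH_{\alpha_i}(u(t-i)/\sigma).
\]
Recall that $\E c=0$ when $|\alpha|=1$. Then $G_{RU}=1$ and $G_{\mathrm{BLA}}=0$. The signals $\check y$ and $y-\check y$ are white, with variances $\alpha!\sigma^{2|\alpha|}(\E c)^2$ and $\alpha!\sigma^{2|\alpha|}\var(c)$. \qed

\section{Two Auxiliary Lemmas}
Let $\mathcal L$ be the closed space of all variables $\rho+\int_{I_0}\kappa\,e$, with $\rho\in L^2(\cE_{-\delta})$ and deterministic $\kappa\in L^2(I_0)$. Let $\Pi$ be the orthogonal projection on its orthogonal complement.

\begin{lemma}[Most Recent Interval]
\label{lem:last}
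Let $z$ be a stationary, causal, mean square continuous signal such that $\check z$ has a bounded spectrum. For $t\in I_0$,
\begin{equation}
\Pi\check\eps_z(t)=\int_{(-\delta,t]}a(t-s)\,\Pi\check z(s)\,ds .
\label{eq:last}
\end{equation}
If $\check\eps_z=0$, then $\check z(0)\in\mathcal L$.
\end{lemma}
\begin{proof}
For $s\le0$ we have $\check u(s)=r(s)+\check m(s)\in\mathcal L$, because $\check m(s)$ is $\cE_{-\delta}$-measurable. For $s\le-\delta$ we have $\check z(s)\in\mathcal L$. Since $p$ and $q_z$ are causal, \eqref{eq:pa} and \eqref{eq:eps} give \eqref{eq:last}.

Let $\check\eps_z=0$. In discrete time, \eqref{eq:last} reads $a(0)\Pi\check z(0)=0$. In continuous time, take the inner product of \eqref{eq:last} with $\Pi\check z(0)$ and apply Property~\ref{prop:conv}(i). The continuous function $s\mapsto\E\{\Pi\check z(s)\,\Pi\check z(0)\}$ vanishes a.e.\ on $I_0$, and hence at $s=0$.
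\end{proof}

\begin{lemma}[Random Triangular Shifts]
\label{lem:tri}
Let $\gamma$ be standard normal in $\R^n$, and let $\zeta$ be a random element independent of $\gamma$. Suppose that
\begin{equation}
X_k=\gamma_k+M_k(\gamma_1,\ldots,\gamma_{k-1},\zeta),\quad k=1,\ldots,n,
\label{eq:tri}
\end{equation}
has all moments. Then $X$ has a density. If $F$ is piecewise polynomial and $\E\{F(X)|\gamma\}=0$ a.s., then $F=0$ a.e.
\end{lemma}
\begin{proof}
For fixed $\zeta$, the map $\gamma\mapsto X$ is a bijection that preserves Lebesgue measure. So $X$ has a density. We prove the second statement by induction on $n$. For $n=0$, $F$ is a constant and there is nothing to prove.

Write a point as $(x',s)$ with $s\in\R$, and likewise $X=(X',X_n)$ and $\gamma=(\gamma',\gamma_n)$. The hyperplanes of $F$ that are not parallel to the $s$-axis are graphs $s=\ell_i(x')$ of distinct affine functions. Let $d$ bound the degrees of the pieces. Outside finitely many hyperplanes,
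\[
F(x',s)=\sum_{k=0}^db_k(x')s^k+\sum_{i}\sum_{k=0}^dc_{ik}(x')\frac{(s-\ell_i(x'))_+^k}{k!},
\]
where $(\cdot)_+^0$ is the unit step. The first sum is the piece at $s=-\infty$, and $c_{ik}$ is the jump of $\partial_s^kF$ across $s=\ell_i$. These coefficients are polynomials wherever the order of the $\ell_i(x')$ and the sides of the other hyperplanes are fixed. So they are piecewise polynomial in $x'$.

The distribution $\partial_s^{d+1}F(x',\cdot)$ acts on a smooth function $\phi$ by
\[
\Lambda_{x'}[\phi]=\sum_{i,k}(-1)^{d-k}c_{ik}(x')\,\phi^{(d-k)}(\ell_i(x')).
\]
For a.e.\ $\gamma'$, the pair $(X',M_n)$ has all moments with respect to $\zeta$, and the hypothesis says that
\begin{equation}
\E_\zeta F(X',s+M_n)=0\quad\text{for a.e. }s.
\label{eq:zero}
\end{equation}
Integrating against $\phi^{(d+1)}$ gives $\E_\zeta\Lambda_{X'}[\phi(\cdot-M_n)]=0$ for every smooth $\phi$ with compact support.

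Take $\phi(s)=s^l\chi(s/L)$, where $\chi$ is a smooth cutoff equal to one near zero, and let $L\to\infty$. The derivatives of $\phi$ up to order $d$ are bounded by a fixed multiple of $(1+|s|)^l$. With $\mu_k(x')=\Lambda_{x'}[s^k]$, dominated convergence gives
\begin{equation}
\sum_{k=0}^l\binom lk\E\{\mu_k(X')(-M_n)^{l-k}|\gamma'\}=0,\quad l\ge0.
\label{eq:mom}
\end{equation}

Each $\mu_k$ is piecewise polynomial. Suppose that $\mu_0,\ldots,\mu_{l-1}$ vanish a.e. Since $X'$ has a density, \eqref{eq:mom} reduces to $\E\{\mu_l(X')|\gamma'\}=0$. The induction hypothesis in dimension $n-1$ gives $\mu_l=0$ a.e. So for a.e.\ $x'$, the functional $\Lambda_{x'}$ annihilates all polynomials. Hermite interpolation at the distinct points $\ell_i(x')$ shows that every $c_{ik}(x')$ is zero.

Now \eqref{eq:zero} is a polynomial identity in $s$. Its coefficient of $s^d$ is $\E\{b_d(X')|\gamma'\}$, so $b_d=0$ a.e.\ by the induction hypothesis. The same argument then removes $b_{d-1},\ldots,b_0$.
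\end{proof}

\section{Proof of Theorem \ref{thm:pp}}
\label{app:pp}
Put $\tilde m=m+g_2*z$. The internal loop is delayed, so $\tilde m(t)$ is $\cF_{t-\delta}$-measurable, and
\begin{equation}
x=g*(r+\tilde m)+w .
\label{eq:x}
\end{equation}

\subsection{Triangular Coordinates}
We show that any signal of the form \eqref{eq:x}, with linearly independent components of $g$, satisfies \eqref{eq:tri} at time zero in suitable linear coordinates.

Let $N_i=\{\theta\in\R^n:\theta^Tg=0\text{ on }[0,i\delta)\}$. These spaces decrease from $N_0=\R^n$, and equal $\{0\}$ for large $i$. So $\R^n$ is the orthogonal sum of the spaces $U_i=N_i\ominus N_{i+1}$. For $\theta\in U_i$,
\[
\theta^Tx(0)=\int_{I_i}(\theta^Tg*a)(-s)\,e(s)\,ds+M_\theta ,
\]
where $M_\theta$ is $\cF_{-(i+1)\delta}$-measurable. If $\theta\ne0$, then $\theta\notin N_{i+1}$, and the Gaussian term has positive variance by Property~\ref{prop:conv}(i).

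In each $U_i$, choose a basis that makes these Gaussian terms orthonormal. List the basis vectors by decreasing $i$, and call the Gaussian terms $\gamma_1,\ldots,\gamma_n$. Let $\zeta$ consist of the noise sources and the part of $e$ orthogonal to $\gamma$. Then \eqref{eq:tri} holds. By Lemma~\ref{lem:tri}, $x(0)$ has a density, and for piecewise polynomial $F$,
\begin{equation}
\E\{F(x(0))|r\}=0\ \text{a.s.}\quad\Longrightarrow\quad F=0\ \text{a.e.}
\label{eq:inj}
\end{equation}

\subsection{Removing the Linear Part}
For $\lambda\in\R^n$ put $z'=z-\lambda^Tx$. By Property~\ref{prop:res}(ii),
\[
\check\eps_y=g_1*\check\eps_z,\qquad\check\eps_{z'}=\check\eps_z-\lambda^Tg*g_2*\check\eps_z .
\]
Both $G_1$ and $1-\lambda^TGG_2$ belong to nonzero stable filters, the second because $g_2$ is delayed. By Property~\ref{prop:conv}(ii), the signals $\check\eps_y$, $\check\eps_z$ and $\check\eps_{z'}$ vanish together. If $f$ is affine a.e., then $z'$ is a.s.\ constant for a suitable $\lambda$, and so $\Ss=0$.

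Conversely, suppose that $\Ss=0$ and that $f$ is not affine a.e. Let $N\ne\R^n$ be the space of directions $\xi$ in which the distributional derivative $\partial_\xi f$ is a constant. Choose $\lambda$ with $\lambda^T\xi=\partial_\xi f$ on $N$, and let $\pi$ be the orthogonal projection on $N^\perp$. Then
\[
f(x)-\lambda^Tx=\bar f(\pi x)\quad\text{a.e.}
\]
Restriction to a generic translate of $N^\perp$ shows that $\bar f$ can be taken piecewise polynomial. By construction, $\partial_\xi\bar f$ is not constant for any nonzero $\xi\in N^\perp$.

Let $\tau_0$ be the smallest lag in the support of $\pi g$, and put $\bar x(t)=\pi x(t+\tau_0)$. This signal has the form \eqref{eq:x}, with a filter $\bar g$ whose components are linearly independent and whose support contains zero. The signal $\bar z(t)=\bar f(\bar x(t))$ is causal and equals $z'(t+\tau_0)$ a.s. Hence $\check\eps_{\bar z}=0$.

\subsection{The Contradiction}
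By Lemma~\ref{lem:last}, $\E\{\bar f(\bar x(0))|r\}=\rho+\int_{I_0}\kappa\,e$, where $\rho$ is $\cE_{-\delta}$-measurable. By Property~\ref{prop:conv}(i), $\bar g*a$ does not vanish on $[0,\delta)$. So there is a $\varphi\in L^2(I_0)$ with $\xi=(\bar g*a*\varphi)(0)\ne0$.

The shift $e\to e+s\varphi$ leaves $\cF_{-\delta}$-measurable variables unchanged, and turns $\bar x(0)$ into $\bar x(0)+s\xi$. With $\beta=\int\kappa\varphi$, we obtain
\[
\E\{\bar f(\bar x(0)+s\xi)-\bar f(\bar x(0))-s\beta\,|\,r\}=0 .
\]
Apply \eqref{eq:inj} to $\bar x$. It gives $\bar f(\cdot+s\xi)-\bar f=s\beta$ a.e., for every $s$. So $\partial_\xi\bar f=\beta$, which is a contradiction. \qed

\section{Proof of Theorem \ref{thm:gap}}
\label{app:gap}
\subsection{Necessity}
Let $\Ss=0$. Since $\check\eps_y=g_1*\check\eps_z$ and $G_1\neq0$ a.e., Lemma~\ref{lem:last} gives
\[
\check z(0)=\rho+\int_{I_0}\kappa\,e .
\]
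Fix $0<\eta\le\delta$. By Property~\ref{prop:conv}(i), the components of $g*a$ are linearly independent on $[0,\eta)$. So there is a linear map $\xi\mapsto\varphi_\xi\in L^2((-\eta,0])$ with $(g*a*\varphi_\xi)(0)=\xi$ for all $\xi\in\R^n$.

The shift $e\to e+\varphi_\xi$ leaves $m$ unchanged up to time $0$, and $z$ unchanged up to time $-\eta$. It turns $x(0)$ into $x(0)+\xi+\Delta$, where $\Delta$ is caused by the internal loop. Taking expectations after the shift gives
\begin{equation}
\E f(x(0)+\xi+\Delta)=\E z(0)+\int\kappa\,\varphi_\xi .
\label{eq:aff}
\end{equation}
The right side is affine in $\xi$.

If the internal loop is delayed, then $\Delta=0$. In the other case,
\[
|\Delta|\le2\sup|f|\;|g*g_2|([0,\eta))\to0\quad\text{as }\eta\to0 ,
\]
where $|g*g_2|$ is the total variation measure. For a.e.\ $\xi$, the point $x(0)+\xi$ is a.s.\ a continuity point of $f$, by Fubini's theorem. For such $\xi$, the left side of \eqref{eq:aff} tends to $\E f(x(0)+\xi)$ by bounded convergence. An a.e.\ limit of affine functions is affine a.e.

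In both cases $f*\mu$ is affine a.e., where $\mu$ is the law of $-x(0)$. As $\mu$ has all moments, its Fourier transform $\hat\mu$ is smooth with bounded derivatives. Hence $\widehat{\partial_i\partial_kf}\cdot\hat\mu=0$ for all $i,k$. Since $\hat\mu(0)=1$, we can divide by $\hat\mu$ near the origin. So $f$ has a spectral gap.

\subsection{Sufficiency}
Let the transforms of the second derivatives vanish on the open ball of radius $2\varrho$. Choose a smooth $\chi\ne0$ with compact support in the open ball of radius $\varrho$, and let $\mu$ be the probability density proportional to $|\hat\chi|^2$. It has all moments, and its transform is supported inside the gap. So $f*\mu$ has a zero Hessian and is affine.

Take a stationary unit variance Gaussian process with covariance $(1-|t|)_+$, independent of $e$. Let $w(t)$ be a static Borel function of it such that $-w(t)$ has law $\mu$. With $m=0$,
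\[
\check z=(f*\mu)(g*r)
\]
is an affine function of $g*r$. So it has a bounded spectrum, and $\check\eps_z=0$. The covariance of $z-\check z$ vanishes beyond lag one, so $z$ has a bounded spectrum too. The loop is admissible, and $\Ss=0$. \qed

\section{Proof of Theorem \ref{thm:price}}
\label{app:price}
For a real random variable $M$, put $F_M(s)=\E f(s+M)$. Let $d(M)$ be the squared distance from $F_M$ to the affine functions, in $L^2$ of the standard normal law. It depends only on the law of $M$.

\subsection{Upper Bound}
Take $m=0$, and let the $w(t)$ be independent and uniform on $[-b,b]$ with $b=\sqrt{3B}$. The distortion has variance $d(w(0))$. The function $F_{w(0)}$ coincides on $|s|\le b-R$ with an affine function of slope $(f_+-f_-)/(2b)$. For large $b$, the two differ elsewhere by at most a fixed multiple of $1+|s|$. The Gaussian tail estimate gives $D(B)\le\exp(-(3/2+o(1))B)$.

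\subsection{Lower Bound for One Distribution}
Fix $\vartheta>3$. We claim that, for all large $B$,
\begin{equation}
\E M^2\le B\quad\Longrightarrow\quad d(M)\ge\exp(-\vartheta B/2).
\label{eq:one}
\end{equation}
Otherwise there are $B_k\to\infty$ and variables $M_k$ that violate \eqref{eq:one}. Let $L_k$ be the best affine approximation of $F_{M_k}$, and put $b_k=\sqrt{\vartheta B_k}$. On $[-b_k,b_k]$ the normal density is at least $\exp(-\vartheta B_k/2)/\sqrt{2\pi}$. Therefore
\begin{equation}
\int_{-1}^1\bigl(F_{M_k}(b_ks)-L_k(b_ks)\bigr)^2ds\le\frac{\sqrt{2\pi}}{b_k}\to0 .
\label{eq:scaled}
\end{equation}

Along a subsequence, $M_k/b_k$ converges in law to a variable $M_\infty$ with $\E M_\infty^2\le1/\vartheta<1/3$. Whenever $-s$ is not an atom of $M_\infty$,
\[
F_{M_k}(b_ks)\to f_-+(f_+-f_-)\Pr\{M_\infty>-s\},
\]
and the convergence is bounded. By \eqref{eq:scaled}, the limit is affine on $(-1,1)$. So the law of $M_\infty$ has a constant density $h\le1/2$ on that interval. Then
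\[
\E M_\infty^2\ge\frac{2h}{3}+(1-2h)\ge\frac13 ,
\]
a contradiction. This proves \eqref{eq:one}.

\subsection{Lower Bound Under Feedback}
In an admissible loop, $M=m(0)+w(0)$ is $\cF_{-1}$-measurable. So $\check y(0)=F(e(0))$, where $F(s)=\E\{f(s+M)|\cE_{-1}\}$. By \eqref{eq:last},
\[
\E\check\eps^2(0)\ge\E(\Pi\check y(0))^2 .
\]
Given $\cE_{-1}$, every element of $\mathcal L$ is affine in $e(0)$. Hence the right side is at least the expected value of $d$, evaluated at the conditional law of $M$ given $\cE_{-1}$.

Fix $\lambda>1$. By Markov's inequality, $\E\{M^2|\cE_{-1}\}\le\lambda B$ with probability at least $1-1/\lambda$. So \eqref{eq:one} gives, for large $B$,
\[
D(B)\ge(1-1/\lambda)\exp(-\vartheta\lambda B/2).
\]
Let $B\to\infty$, and then $\vartheta\downarrow3$ and $\lambda\downarrow1$. \qed

\end{document}
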